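\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\PO}{\mathbb{P}_{\mathcal{O}}}
\newcommand{\PU}{\mathbb{P}_{\mathcal{U}}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\title{Minimax Optimality of Weighted Residual Ratio Thresholding for Model Order Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Residual ratio thresholding (RRT) is a model order selection (MOS) rule for Gaussian linear regression with unknown noise variance. It is known to be consistent when the strength $\lambda$ of the last non-zero coefficient grows linearly with the sample size $n$ and the order stays below a fixed fraction of $n$. This article replaces that sufficient condition with a finite sample optimality theorem. For every full rank $n\times p$ design with $p<n$ and arbitrary order dependent lower bounds on $\lambda$, a scalar recursion gives a weighted RRT whose worst case error probability $\Er$ is known exactly. We prove that no MOS rule has worst case error below $\max(\Er/2,\ \Er-20\Er^{3/2})$. Weighted RRT therefore attains the minimax error, including its leading constant, in every regime where consistent selection is possible. We also characterize these regimes by an explicit condition that does not involve $n$. For a common lower bound $\mu^2$ on $\lambda$, the condition is $\mu-\sqrt{2\log p}\rightarrow\infty$, even when $p=n-1$.
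\end{abstract}

\section{Introduction}
Let ${\bf y}={\bf X}\bb+{\bf w}$, where the known matrix ${\bf X}=[{\bf x}_1,\dotsc,{\bf x}_p]\in\mathbb{R}^{n\times p}$ has rank $p$, $2\leq p<n$ and ${\bf w}\sim\mathcal{N}({\bf 0},\sigma^2{\bf I}_n)$. Both $\bb\neq{\bf 0}$ and $\sigma>0$ are unknown. Model order selection (MOS) is the problem of recovering $k_0=\max\{k:\beta_k\neq0\}$ from ${\bf y}$. It arises when choosing a polynomial degree, a filter length or a channel length \cite{stoica}. Its difficulty is governed by the signal strength
\begin{equation}
\lambda=\|({\bf I}_n-{\bf P}_{k_0-1}){\bf x}_{k_0}\|^2\beta_{k_0}^2/\sigma^2,
\end{equation}
where ${\bf P}_k$ projects onto the span of the first $k$ columns. This article asks how small the probability of a wrong order can be made for a given signal strength, and which rule achieves it. We first fix the notations, then review earlier work and describe our results.

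\subsection{Notations used}
$\|\cdot\|$ is the Euclidean norm, $t_+=\max(t,0)$, $\bz_{i:j}=(z_i,\dotsc,z_j)$ and ${\bf e}_1$ is the first coordinate vector. For ${\bf v}\neq{\bf 0}$, $\rho({\bf v})=|v_1|/\|{\bf v}\|$. R.V stands for random variable. $\varphi$ and $Q$ are the density and upper tail function of $\mathcal{N}(0,1)$, and $\varphi_d$ is the density of $\mathcal{N}({\bf 0},{\bf I}_d)$. $\Gamma_m(a)$ is the $a$-quantile of the Beta distribution $\mathbb{B}(\frac m2,\frac12)$.

A \emph{rule} $\hat k$ is any measurable, possibly randomized, function of ${\bf y}$ with values in $\{1,\dotsc,p\}$. We write $PCS=\Pb(\hat k=k_0)$, $\PO=\Pb(\hat k>k_0)$ and $\PU=\Pb(\hat k<k_0)$. The set $\Theta_k(\mu)$ consists of all $(\bb,\sigma)$ with $k_0=k$ and $\lambda\geq\mu^2$. The coefficients $\beta_1,\dotsc,\beta_{k-1}$ are unrestricted. Given $\mu_2,\dotsc,\mu_p>0$ and $\mu_1=0$, the worst case error and the minimax error are
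\begin{equation}
PE(\hat k)=\max_{1\leq k\leq p}\ \sup_{\Theta_k(\mu_k)}\Pb(\hat k\neq k),\qquad \Er^*=\inf_{\hat k}PE(\hat k).
\end{equation}
For example, the assumption $|\beta_{k_0}|\geq b\sigma$ corresponds to $\mu_k=b\|({\bf I}_n-{\bf P}_{k-1}){\bf x}_k\|$ for $k\geq2$.

\subsection{Prior art on MOS}
Much of the theory of MOS concerns the consistency of penalised criteria as $n\rightarrow\infty$ \cite{nishii,zheng,mendes} or at high signal to noise ratio (SNR) \cite{ding,hsc,gohain}. Error exponents for i.i.d. nested models are studied in \cite{chambaz}.

Kallummil and Kalyani \cite{rrt} proposed residual ratio thresholding (RRT). It selects the last $k$ for which
\begin{equation}
RR(k)=\frac{\|({\bf I}_n-{\bf P}_k){\bf y}\|^2}{\|({\bf I}_n-{\bf P}_{k-1}){\bf y}\|^2}
\end{equation}
is at most $\Gamma_{n-k}(\alpha/p)$. Their main result \cite[Theorem 5]{rrt} assumes
\begin{equation}\label{old}
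\lim k_0/n<1\quad\text{and}\quad\lambda\geq M_1n\ \text{ for some $M_1>0$ and all large $n$}.
\end{equation}
It concludes that $PCS\rightarrow1$ if $\alpha\rightarrow0$ and $\log(\alpha)/n\rightarrow0$. For fixed $\alpha$, it gives $\PU\rightarrow0$ and $\limsup\PO\leq\alpha$. Versions of RRT for sparse recovery appear in \cite{icml,grrt}.

Thresholding $RR(k)$ is a two sided $t$-test. Backward sequences of such tests, with a separate level for each order, go back to Anderson \cite{anderson}; for consistency of stagewise tests see \cite{bauer}. Anderson's theorem is the closest optimality result known to us. It shows that these procedures are best among symmetric rules whose probabilities of selecting each higher order are prescribed and do not depend on the coefficients. That class excludes general penalised and Bayes rules, and the theorem takes the levels as given.

In unordered support recovery, the boundary $\sqrt{2\log p}$ and lower bounds based on product priors are familiar \cite{butucea,gao}, and a Gaussian transition window appears in \cite{abraham}. Summable weights over a list of models are also a standard device \cite{birge,baraud}.

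\subsection{Contribution of this article}
Our main result, Theorem \ref{thm:minimax}, compares RRT with \emph{all} rules. It gives levels for which the worst case error $\Er$ of RRT satisfies
\[
\max(\Er/2,\ \Er-20\Er^{3/2})\leq\Er^*\leq\Er
\]
for every $n>p$, every design and every choice of $\mu_2,\dotsc,\mu_p$. Theorem \ref{thm:consistency} then replaces (\ref{old}) with a necessary and sufficient condition for uniform consistency. Theorem \ref{thm:oblivious} gives levels that need no knowledge of the signal strength. With them, $\sqrt\lambda-\sqrt{2\log\min(k_0-1,p-k_0+1)}\rightarrow\infty$ suffices, with no condition on $k_0/n$.

The key step is Theorem \ref{thm:test}. It shows that the test based on $RR(k)$ has the best worst case power even when the null hypothesis is a single, completely known distribution. Its proof builds a prior from Brownian motion stopped at a square root boundary. Applying this construction once for each order gives the sharp lower bound. To our knowledge, the construction and the resulting minimax theorem are new.

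Section II studies the residual ratios. Section III presents weighted RRT and the main results. Section IV concludes, and the longer proofs are in the appendices.

\section{Behaviour of residual ratios}
Apply Gram--Schmidt orthogonalization to ${\bf x}_1,\dotsc,{\bf x}_p$ and complete the result to an orthonormal basis. Let $\bz$ and $\bt$ be the coordinates of ${\bf y}$ and ${\bf X}\bb$ in this basis. The map from $\bb$ to $\bt_{1:p}$ is triangular and invertible, so we may use $(\bt,\sigma)$ as the parameter. Then
\begin{equation}
\bz\sim\mathcal{N}(\bt,\sigma^2{\bf I}_n),\qquad\theta_{k_0}^2=\lambda\sigma^2,\qquad\theta_j=0\ \ (j>k_0),\qquad RR(k)=1-\rho(\bz_{k:n})^2.
\end{equation}
For independent $N\sim\mathcal{N}(0,1)$ and ${\bf W}\sim\mathcal{N}({\bf 0},{\bf I}_m)$, define the detection probability
\begin{equation}\label{D}
D_m(a,\mu)=\Pb\left(\frac{\|{\bf W}\|^2}{\|{\bf W}\|^2+(N+\mu)^2}\leq\Gamma_m(a)\right).
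\end{equation}
It increases continuously from $0$ to $1$ as $a$ does. It is non-decreasing in $\mu\geq0$, and $D_m(a,0)=a$. The next lemma is classical, cf. \cite{anderson}.

\begin{lemma}\label{lem:indep}
$RR(k_0),\dotsc,RR(p)$ are independent. The event $\{RR(k)\leq\Gamma_{n-k}(a)\}$ has probability $a$ for $k>k_0$ and probability $D_{n-k_0}(a,\sqrt\lambda)$ for $k=k_0$.
\end{lemma}
\begin{proof}
For $k\geq k_0$, the direction of $\bz_{k+1:n}$ is independent of $(z_k,\|\bz_{k+1:n}\|)$. This pair determines $RR(k)$, and the direction determines all later ratios. The probabilities follow from (\ref{D}).
\end{proof}

\begin{lemma}\label{lem:power}
The following hold for $m\geq1$, $0<a<1$ and $\mu>0$.\\
a). $D_m(a,\mu)\leq Q(Q^{-1}(a)-\mu)$.\\
b). $1-D_m(a,\mu)\leq\exp\{-\frac12(a^{1/m}\mu-\sqrt{2\log(1/a)})_+^2\}$.\\
c). For $\delta,\epsilon\in(0,1)$ there is $C(\delta,\epsilon)>0$, independent of $m$, such that $D_m(a,\mu)\geq1-\epsilon$ whenever $a\geq\delta/m^2$ and $\mu\geq\sqrt{2\log(1/a)}+C(\delta,\epsilon)$.\\
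d). $D_1(a,\mu)\leq(\mu+1)\tan(\pi a/2)$.
\end{lemma}
\begin{proof}
The proof is in Appendix A.
\end{proof}

When the true order is small, many coordinates before $z_k$ are pure noise. A rule could try to use them to estimate $\sigma$ better than $RR(k)$ does. The next theorem shows that this cannot improve the worst case power.

\begin{thm}\label{thm:test}
Let $2\leq k\leq p$ and $\mu>0$. Let $\Pb_0$ correspond to any one parameter of order less than $k$. Then the rejection event $\mathcal{B}$ of any, possibly randomized, test satisfies
\begin{equation}
\inf_{\Theta_k(\mu)}\Pb(\mathcal{B})\leq D_{n-k}\big(\Pb_0(\mathcal{B}),\mu\big).
\end{equation}
Equality holds for $\mathcal{B}=\{RR(k)\leq\Gamma_{n-k}(a)\}$.
\end{thm}
\begin{proof}
The proof is in Appendix B.
\end{proof}
The classical maximin property of the $t$-test, obtained from the Hunt--Stein theorem \cite{lehmann}, constrains the level over the whole composite null. Theorem \ref{thm:test} constrains it at one point only. The same point can thus serve for every $k$, and the false selection probabilities of different orders can be added.

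\section{Weighted residual ratio thresholding based MOS}
For levels $a_2,\dotsc,a_p\in[0,1]$ and $a_1=1$, \emph{weighted RRT} is the rule
\begin{equation}
\hat k_{\bf a}=\max\{k:RR(k)\leq\Gamma_{n-k}(a_k)\}.
\end{equation}
This is Anderson's procedure written in terms of residual ratios. Taking $a_k=\alpha/p$ for $k\geq2$ gives the rule of \cite{rrt}, apart from the convention used when no ratio crosses its threshold. By Lemma \ref{lem:indep},
\begin{equation}\label{pcs}
PCS=D_{n-k_0}(a_{k_0},\sqrt\lambda)\prod_{j>k_0}(1-a_j),\qquad
\PO\leq\sum_{j>k_0}a_j,\qquad\PU\leq1-D_{n-k_0}(a_{k_0},\sqrt\lambda).
\end{equation}

\subsection{Comparison between RRT and arbitrary rules}
Every rule that is reliable at order one is nearly matched by a single weighted RRT, at all orders and all signal strengths at once.

\begin{thm}\label{thm:compare}
Suppose that a rule $\hat k$ has error probability $\alpha$ at some parameter of order one. Then there is a weighted RRT that has $\PO\leq\alpha$ at every parameter and satisfies
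\begin{equation}
\inf_{\Theta_k(\mu)}\Pb(\hat k_{\bf a}=k)\geq(1-\alpha)\inf_{\Theta_k(\mu)}\Pb(\hat k=k)\qquad\text{for all $k$ and all $\mu>0$}.
\end{equation}
\end{thm}
\begin{proof}
Let $\Pb_0$ correspond to that parameter and put $a_k=\Pb_0(\hat k=k)$ for $k\geq2$. These levels sum to $\alpha$, so $\PO\leq\alpha$ and every product in (\ref{pcs}) is at least $1-\alpha$. This settles $k=1$. For $k\geq2$, Theorem \ref{thm:test} gives $\inf_{\Theta_k(\mu)}\Pb(\hat k=k)\leq D_{n-k}(a_k,\mu)$, and (\ref{pcs}) completes the proof.
\end{proof}

\begin{remark}
RRT with fixed levels is inconsistent at high SNR \cite{rrt}. This is unavoidable for a rule with a guarantee that depends only on $\lambda$. Indeed, suppose a rule has $PCS\rightarrow1$ as $\sigma\rightarrow0$ for even one $\bb$ of order one. Letting $\Pb_0(\hat k=k)\rightarrow0$ in Theorem \ref{thm:test} gives $\inf_{\Theta_k(\mu)}PCS=0$ for every $k\geq2$, however large $\mu$ is.
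\end{remark}

\subsection{Minimax optimality of weighted RRT}
Put $v_1=1$. For $k=2,\dotsc,p$, define $a_k$ and $v_k$ by
\begin{equation}\label{recursion}
v_k=D_{n-k}(a_k,\mu_k)=(1-a_k)v_{k-1}.
\end{equation}
As $a_k$ goes from $0$ to $1$, the middle expression increases from $0$ to $1$ and the last one decreases from $v_{k-1}>0$ to $0$. Hence there is a unique solution $a_k\in(0,1)$, and it can be found offline by bisection. Define
\begin{equation}\label{Edef}
\Er=1-v_p=1-\prod_{k=2}^p(1-a_k).
\end{equation}

\begin{thm}\label{thm:minimax}
For every $2\leq p<n$, every full rank ${\bf X}$ and all $\mu_2,\dotsc,\mu_p>0$, the following hold.\\
R1). Weighted RRT with the levels (\ref{recursion}) has $PE=\Er$. No other levels give a smaller value.\\
R2). The minimax error over all rules satisfies
\begin{equation}\label{main}
\max\left\{1-\sqrt{1-\Er},\ \ \Er-20\,\Er^{3/2}\right\}\leq\Er^*\leq\Er.
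\end{equation}
In particular, $\Er\leq2\Er^*$ always, and $\Er/\Er^*\rightarrow1$ along every sequence of problems with $\Er^*\rightarrow0$.
\end{thm}
\begin{proof}
The proof is in Appendix C.
\end{proof}
The constants in (\ref{main}) are absolute. The theorem therefore covers large samples, high SNR with $n$ fixed, and any joint growth of $n$, $p$ and the signal strengths.

\subsection{Large sample and high SNR consistency}
Consider any sequence of problems $(n,p,{\bf X},\mu_2,\dotsc,\mu_p)$ with $2\leq p<n$.

\begin{thm}\label{thm:consistency}
The following statements are equivalent.\\
a). Some sequence of rules has $PE\rightarrow0$.\\
b). Weighted RRT with the levels (\ref{recursion}) has $PE\rightarrow0$.\\
c). For every fixed $c>0$,
\begin{equation}\label{kraft}
\sum_{k=2}^p\exp\left(-\mu_k^2/2+c\mu_k\right)\rightarrow0.
\end{equation}
\end{thm}

\begin{corollary}\label{cor:equal}
Suppose that $\mu_2=\dotsb=\mu_p=\mu$.\\
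a). $\Er^*\rightarrow0$ if and only if $\mu-\sqrt{2\log p}\rightarrow\infty$.\\
b). If $p\rightarrow\infty$ and $\mu-\sqrt{2\log p}\rightarrow t\in\mathbb{R}$, then $\Er$ and $\Er^*$ both converge to $Q(t)$.
\end{corollary}
\begin{proof}
Both results are proved in Appendix D.
\end{proof}

\begin{remark}
Condition (\ref{kraft}) does not involve $n$, but the size of the error does. If $n=p+1$, then Lemma \ref{lem:power}d) and $a_p\leq\Er$ give $1-\Er\leq(\mu_p+1)\tan(\pi\Er/2)$. Thus $\Er^*$ is at least of order $1/(\mu_p+1)$. If $\sigma$ were known, thresholding $|z_k|$ at $\sigma\mu_k/2$ would give an error of at most $2\sum_{k\geq2}Q(\mu_k/2)$. So (\ref{main}) cannot be obtained from a lower bound for known variance.
\end{remark}

\subsection{Choice of levels when the signal strength is unknown}
The levels (\ref{recursion}) use the bounds $\mu_k$. When these are unavailable, choose $0<\alpha<1$ and set
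\begin{equation}\label{levels}
j_k=\min(k-1,\ p-k+1),\qquad a_k=\frac{\alpha}{4j_k(1+\log j_k)^2},\qquad2\leq k\leq p.
\end{equation}
Underestimation is impossible for $k_0=1$, so the conditions on $\lambda$ below are needed only for $k_0\geq2$.

\begin{thm}\label{thm:oblivious}
Weighted RRT with the levels (\ref{levels}) has $\PO\leq\alpha$ at every parameter. Further,\\
R1). For $0<\epsilon<1$ there is $C'$, depending only on $\alpha$ and $\epsilon$, such that $\PU\leq\epsilon$ whenever $\sqrt\lambda\geq\sqrt{2\log j_{k_0}}+C'$.\\
R2). If $\sqrt\lambda-\sqrt{2\log j_{k_0}}\rightarrow\infty$, then $\PU\rightarrow0$ for fixed $\alpha$, and $PCS\rightarrow1$ when $\alpha\rightarrow0$ sufficiently slowly.\\
R3). $PCS\rightarrow1$ if $\alpha\rightarrow0$, $\log(\alpha)/(n-k_0)\rightarrow0$ and $\lambda\geq(2+\delta)\log(j_{k_0}/\alpha)$ for a fixed $\delta>0$.
\end{thm}
\begin{proof}
The proof is in Appendix E.
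\end{proof}

\begin{remark}
By R1), for each $2\leq J<p$ this one rule handles at least $J$ orders at strength $\sqrt\lambda=\sqrt{2\log J}+C'$. This is optimal up to the additive constant. For any rule, any $\Pb_0$ of order one and any $J$ orders larger than one, one of these orders has $\Pb_0(\hat k=k)\leq1/J$. For that order, Theorem \ref{thm:test} and Lemma \ref{lem:power}a) give
\begin{equation}\label{count}
\inf_{\Theta_k(\mu)}PCS\leq Q\big(Q^{-1}(1/J)-\mu\big),
\end{equation}
and $Q^{-1}(1/J)-\sqrt{2\log J}\rightarrow0$ as $J\rightarrow\infty$.
\end{remark}

\begin{remark}
Whatever convention it uses when no ratio crosses, the unweighted rule of \cite{rrt} satisfies, by Lemmas \ref{lem:indep} and \ref{lem:power}b),
\[
\PU\leq\gamma_0,\qquad1-PCS\leq\alpha+\gamma_0,\qquad
\gamma_0=\exp\left\{-\tfrac12\left((\alpha/p)^{1/(n-k_0)}\sqrt\lambda-\sqrt{2\log(p/\alpha)}\right)_+^2\right\}.
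\]
Under (\ref{old}) and $\log(\alpha)/n\rightarrow0$ we have $\gamma_0\rightarrow0$, which recovers \cite[Theorem 5]{rrt}. Unequal levels do matter, however. For $k_0=p=n-1$, Lemma \ref{lem:power}d) shows that a test of level $\alpha/p$ needs $\lambda$ of order at least $p^2$. The levels (\ref{levels}) need only a large constant $\lambda$.
\end{remark}

\begin{remark}
Let ${\bf X}$ be orthonormal, let $|\beta_1|=\dotsb=|\beta_{k_0}|$ and keep $\mathrm{SNR}=\|{\bf X}\bb\|^2/(n\sigma^2)$ fixed, as in \cite[Corollaries 1 and 2]{rrt}. Then $\lambda=n\,\mathrm{SNR}/k_0$, so (\ref{old}) allows only bounded $k_0$. Theorem \ref{thm:oblivious} gives consistency for all $k_0\leq n\,\mathrm{SNR}/((2+\delta)\log n)$.
\end{remark}

\section{Conclusions and directions of future research}
With suitable levels, RRT is within a factor of two of the minimax error in every Gaussian linear MOS problem with $p<n$, and the factor tends to one as the error vanishes. Uniformly consistent selection is possible exactly under (\ref{kraft}). These statements concern the worst case over the lower order coefficients, so another rule can still be better at a particular $\bb$. We do not claim that $\Er=\Er^*$, or that the exponent $3/2$ in (\ref{main}) is best possible. The true order of $\Er-\Er^*$ and the extension to models that grow by blocks of columns are left open.

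\section*{Appendix A: Proof of Lemma \ref{lem:power}}
Part a) is the Neyman--Pearson bound for testing $\mathcal{N}({\bf 0},{\bf I}_{m+1})$ against $\mathcal{N}(\mu{\bf e}_1,{\bf I}_{m+1})$.

For b), put $L=\log(1/a)$ and $\gamma=e^{-2L/m}$. With independent chi square R.Vs,
\[
\Pb\left(\frac{\chi_m^2}{\chi_m^2+\chi_1^2}\leq\gamma\right)\leq\Pb\left(\frac{\chi_m^2}{\chi_m^2+\chi_2^2}\leq\gamma\right)=\gamma^{m/2}=a.
\]
Hence $\Gamma_m(a)\geq\gamma$, and failure of the event in (\ref{D}) implies
\begin{equation}\label{miss}
\sqrt{1-\gamma}\,\|{\bf W}\|-\sqrt\gamma\,N>\sqrt\gamma\,\mu.
\end{equation}
The left side is a $1$-Lipschitz function of $(N,{\bf W})$, with mean at most $\sqrt{m(1-\gamma)}\leq\sqrt{2L}$. A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t\geq0$ with probability at most $e^{-t^2/2}$ \cite{blm}. This proves b).

For c), $L\leq\log(m^2/\delta)$ implies that $L/m$ and $\sqrt{2L}\,L/m$ are bounded by some $K$ depending only on $\delta$. If $\mu\geq\sqrt{2L}+C$, then $e^{-L/m}\mu-\sqrt{2L}\geq Ce^{-K}-K$. Now take $C$ large and use b).

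For d), the angle of a standard Gaussian vector in the plane is uniform. The event in (\ref{D}) is therefore $\{|W|\leq|N+\mu|\tan(\pi a/2)\}$. Use $\Pb(|W|\leq t)\leq t$ and $\Ex|N+\mu|\leq\mu+1$. \qed

\section*{Appendix B: Proof of Theorem \ref{thm:test}}
Fix $m\geq1$, $\mu>0$ and $0<a<1$, and put $\nu=\mu\sqrt{1-\Gamma_m(a)}$. Let $\bxi$ be the sum of $\zeta\mu{\bf e}_1$ and an independent $\mathcal{N}({\bf 0},{\bf I}_{m+1})$ vector, where $\zeta$ is a fair sign. For $u\geq0$, let $R_u$ have density proportional to $r^me^{-r^2/2}\cosh(ur)$ on $r>0$. The next lemma uses an exit time from a square root boundary. Such stopping times are classical \cite{breiman,shepp}.

\begin{lemma}\label{lem:mixture}
There are a constant $\kappa>0$ and a R.V $T\in(0,1]$, taken independent of $(\zeta,\bxi)$ and $R_\nu$, with the following properties.\\
a). For ${\bf v}\neq{\bf 0}$, the density $g$ of $T\bxi$ satisfies $g({\bf v})\geq\kappa\varphi_{m+1}({\bf v})$ if $\mu\rho({\bf v})\geq\nu$, and $g({\bf v})\leq\kappa\varphi_{m+1}({\bf v})$ otherwise.\\
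b). $(TR_\nu)^2\sim\chi_{m+1}^2$.
\end{lemma}
\begin{proof}
Let $B$ be a standard Brownian motion and $\tau=\inf\{t\in[0,1]:|B_t|\geq\nu\sqrt{1-t}\}$. Since $B_1\neq0$ almost surely, $\tau<1$ almost surely. Put $S=\sqrt{1-\tau}$. Then $|B_\tau|=\nu S$, and by symmetry the sign of $B_\tau$ is fair and independent of $S$. By the strong Markov property, $B_1$ is $\mathcal{N}(B_\tau,S^2)$ given the path up to $\tau$. Equating the two expressions for the density of $B_1$ gives
\begin{equation}\label{identity}
\Ex\left[S^{-1}e^{-r^2/(2S^2)}\cosh(\nu r/S)\right]=e^{\nu^2/2}e^{-r^2/2}
\end{equation}
for almost every $r>0$. The integrand is at most $r^{-1}\sup_{t>0}te^{-t^2/2}\cosh(\nu t)$. Both sides are therefore continuous, and (\ref{identity}) holds for all $r>0$.

Define the law of $T$ by $\Pb(T\in ds)=s^m\,\Pb(S\in ds)/\Ex S^m$. With $r=\|{\bf v}\|$,
\[
g({\bf v})=\frac{e^{-\mu^2/2}}{(2\pi)^{(m+1)/2}\,\Ex S^m}\ \Ex\left[S^{-1}e^{-r^2/(2S^2)}\cosh\big(\mu\rho({\bf v})r/S\big)\right].
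\]
Since $\cosh$ increases on $[0,\infty)$, (\ref{identity}) gives a) with $\kappa=e^{(\nu^2-\mu^2)/2}/\Ex S^m$. The density of $TR_\nu$ at $r$ is proportional to $r^m$ times the left side of (\ref{identity}), which gives b).
\end{proof}

\emph{Lifting a prior to order $k$.} Take $m=n-k$, and let $\Pi$ be any prior on parameters of order less than $k$. Draw $(\bt,\sigma)\sim\Pi$ and, independently, $T$, $\zeta$ and ${\bf G}\sim\mathcal{N}({\bf 0},{\bf I}_{k-1})$. Let $\Pi^+$ be the law of
\begin{equation}\label{lift}
\sigma^+=\sigma T,\qquad\bt^+_{1:k-1}=\bt_{1:k-1}+\sigma\sqrt{1-T^2}\,{\bf G},\qquad\theta_k^+=\zeta\mu\sigma T,\qquad\bt^+_{k+1:n}={\bf 0}.
\end{equation}
Every such parameter has order $k$ and $\lambda=\mu^2$. Compensating for a smaller variance by a Gaussian prior on the mean is a device of Lehmann and Stein \cite{stein}. It is available here because $T\leq1$.

Generate $\bz$ from the parameter (\ref{lift}). Then $\bz_{k:n}=\sigma T\bxi$, and after integrating over ${\bf G}$,
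\begin{equation}\label{liftdata}
\bz_{1:k-1}\sim\mathcal{N}(\bt_{1:k-1},\sigma^2{\bf I}_{k-1})\quad\text{given }(\bt,\sigma,T,\bxi).
\end{equation}
Let $f$ and $f^+$ be the marginal densities of $\bz$ under $\Pi$ and $\Pi^+$. Then
\[
f^+(\bz)=\int\sigma^{-n}\,\varphi_{k-1}\!\left(\frac{\bz_{1:k-1}-\bt_{1:k-1}}{\sigma}\right)g\!\left(\frac{\bz_{k:n}}{\sigma}\right)d\Pi(\bt,\sigma),
\]
and $f$ is the same integral with $\varphi_{m+1}$ in place of $g$. Put $\mathcal{A}=\{RR(k)\leq\Gamma_m(a)\}=\{\mu\rho(\bz_{k:n})\geq\nu\}$. By Lemma \ref{lem:mixture}a), almost everywhere
\begin{equation}\label{sign}
f^+\geq\kappa f\ \text{ on }\mathcal{A},\qquad f^+\leq\kappa f\ \text{ on }\mathcal{A}^c.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:test}]
Let $a=\Pb_0(\mathcal{B})$. The cases $a=0$ and $a=1$ are immediate, because all the laws of ${\bf y}$ have the same null sets. Otherwise let $\Pi$ be the point mass corresponding to $\Pb_0$, and let $\psi(\bz)=\Pb(\mathcal{B}\mid\bz)$. By (\ref{sign}), $\int(1_{\mathcal{A}}-\psi)(f^+-\kappa f)\geq0$. Since $\int\psi f=a=\int_{\mathcal{A}}f$,
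\[
\inf_{\Theta_k(\mu)}\Pb(\mathcal{B})\leq\int\psi f^+\leq\int_{\mathcal{A}}f^+=D_m(a,\mu).
\]
The statement on equality follows from Lemma \ref{lem:indep} and the monotonicity of $D_m$ in $\mu$.
\end{proof}

\section*{Appendix C: Proof of Theorem \ref{thm:minimax}}
We keep the notation of Appendix B. The sharp bound requires showing that a missed detection at order $k$ rarely coincides with confusion among the lower orders. These two events are dependent through the residual norm. The next lemma controls the dependence uniformly in $m$ and $\mu$.

\begin{lemma}\label{lem:overlap}
Let $0<\epsilon<1/2$, $a\leq\epsilon$ and $1-D_m(a,\mu)\leq\epsilon$. If a measurable $h:(0,\infty)\rightarrow[0,1]$ satisfies $\Ex h(R_\nu)\leq\epsilon$, then
\[
\Ex\left[h(\|\bxi\|)\,1\{\mu\rho(\bxi)<\nu\}\right]\leq20\,\epsilon^{3/2}.
\]
\end{lemma}
\begin{proof}
By symmetry we may take $\bxi\sim\mathcal{N}(\mu{\bf e}_1,{\bf I}_{m+1})$. Put $x=Q^{-1}(\epsilon)>0$ and $\Delta=\nu-\mu\rho(\bxi)$. Then $\Pb(\Delta>0)=1-D_m(a,\mu)\leq Q(x)$. Lemma \ref{lem:power}a) gives $Q(-x)\leq Q(x-\mu)$, i.e., $\mu\geq2x$. Consequently
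\begin{equation}\label{smallnorm}
\Pb(\|\bxi\|<\mu/3)\leq\Pb(\xi_1<\mu/3)\leq Q(4x/3).
\end{equation}

\emph{Step 1: the tail of $\Delta$.} For non-zero ${\bf u}$ and ${\bf v}$,
\begin{equation}\label{lip}
\rho({\bf v})\leq\rho({\bf u})+\|{\bf u}-{\bf v}\|/\|{\bf u}\|.
\end{equation}
To see this, let $\omega\in[0,\pi/2]$ be the angle between the lines through ${\bf u}$ and ${\bf v}$. Their angles with the first axis lie in $[0,\pi/2]$ and differ by at most $\omega$, so their cosines differ by at most $\sin\omega$. Also $\|{\bf u}\|\sin\omega\leq\|{\bf u}-{\bf v}\|$.

For $t\geq0$ let $\mathcal{B}_t=\{\|\bxi\|\geq\mu/3,\ \Delta>t\}$, viewed as a subset of $\mathbb{R}^{m+1}$. By (\ref{lip}), every non-zero point within distance $t/3$ of a point of $\mathcal{B}_t$ has $\Delta>0$. The Gaussian isoperimetric inequality \cite{borell} states that the $d$-neighbourhood of a set of probability $Q(s)$ has probability at least $Q(s-d)$. Hence
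\begin{equation}\label{tail}
\Pb(\mathcal{B}_t)\leq Q(x+t/3).
\end{equation}

\emph{Step 2: change of the radial law.} Polar coordinates show that, given $\mu\rho(\bxi)=u$, the norm $\|\bxi\|$ has the law of $R_u$. For real $u$, let $\tilde R_u$ have density $r^me^{-r^2/2+ur-K(u)}$ on $r>0$, where $K(u)$ normalizes it. Since $e^t/2\leq\cosh t\leq e^t$ for $t\geq0$, the ratio of the densities of $R_u$ and $\tilde R_u$ lies in $[1/2,2]$ for $u\geq0$.

Integration by parts gives $\mathrm{Cov}(\tilde R_u,\ \tilde R_u-u-m/\tilde R_u)=1$. As $-m/r$ is increasing in $r$, it follows that $K''(u)=\mathrm{Var}(\tilde R_u)\leq1$. The likelihood ratio of $\tilde R_u$ to $\tilde R_\nu$ therefore has second moment
\[
\exp\{K(2u-\nu)-2K(u)+K(\nu)\}\leq e^{(\nu-u)^2}
\]
under the law of $\tilde R_\nu$. By the Cauchy--Schwarz inequality and $h^2\leq h$,
\[
\Ex h(R_u)\leq2\,\Ex h(\tilde R_u)\leq2e^{(\nu-u)^2/2}\sqrt{\Ex h(\tilde R_\nu)}\leq\sqrt{8\epsilon}\,e^{(\nu-u)^2/2}.
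\]
Thus $\Ex[h(\|\bxi\|)\mid\Delta]\leq H(\Delta)$, where $H(t)=\min\{1,\sqrt{8\epsilon}\,e^{t^2/2}\}$.

\emph{Step 3: integration.} Since $H$ is non-decreasing on $[0,\infty)$, (\ref{tail}) gives
\[
\Ex[H(\Delta)1_{\mathcal{B}_0}]=H(0)\Pb(\mathcal{B}_0)+\int_0^\infty\Pb(\mathcal{B}_t)\,dH(t)\leq\int_0^\infty H(3s)\varphi(x+s)\,ds.
\]
Split the last integral at $s=x/4$ and add (\ref{smallnorm}). This yields
\begin{equation}\label{twoterms}
\Ex[h(\|\bxi\|)1\{\Delta>0\}]\leq\Ex[H(\Delta)1\{\Delta>0\}]\leq2Q(5x/4)+\sqrt{8\epsilon}\,\varphi(x)\int_0^{x/4}e^{-s(x-4s)}ds.
\end{equation}
The integrand is at most one, is symmetric about $x/8$, and is at most $e^{-sx/2}$ on $[0,x/8]$. So the integral is at most $\min(x/4,4/x)\leq5/(1+x)$. The bound $Q(x)\geq2\varphi(x)/(x+\sqrt{x^2+4})$ of \cite{birnbaum} gives $\varphi(x)\leq(1+x)\epsilon$. The second term of (\ref{twoterms}) is therefore at most $5\epsilon\sqrt{8\epsilon}$.

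For the first term, $1+x\leq3(1+x^2/16)\leq3e^{x^2/16}$ and $3\sqrt{2\pi}<8$ imply $8\epsilon\geq e^{-9x^2/16}$. Since $Q(t)e^{t^2/2}$ is decreasing, $Q(5x/4)\leq\epsilon e^{-9x^2/32}\leq\epsilon\sqrt{8\epsilon}$. The total is at most $7\sqrt8\,\epsilon^{3/2}<20\,\epsilon^{3/2}$.
\end{proof}

\begin{proof}[Proof of R1)]
By (\ref{pcs}) and (\ref{recursion}), the smallest $PCS$ over $\Theta_k(\mu_k)$ is $v_k\prod_{j>k}(1-a_j)=v_p$ for every $k$. For other levels $a_k'$, the worst case $PCS$ is $v_p'$, where $v_1'=1$ and
\[
v_k'=\min\{D_{n-k}(a_k',\mu_k),\ (1-a_k')v_{k-1}'\}.
\]
Suppose $v_{k-1}'\leq v_{k-1}$. The first entry of the minimum is at most $v_k$ if $a_k'\leq a_k$, and the second is at most $v_k$ if $a_k'\geq a_k$. By induction, $v_p'\leq v_p$.
\end{proof}

\begin{proof}[Proof of R2)]
The upper bound follows from R1). If a rule has $PE=e$, Theorem \ref{thm:compare} gives a weighted RRT with worst case $PCS$ at least $(1-e)^2$. By R1), $(1-e)^2\leq1-\Er$. Hence $\Er^*\geq1-\sqrt{1-\Er}\geq\Er/2$.

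Put $\eta=20\Er^{3/2}$. The bound $\Er^*\geq\Er-\eta$ is trivial for $\Er\geq1/2$, so assume $\Er<1/2$. By (\ref{recursion}) and (\ref{Edef}), $a_k\leq\Er$ and $1-v_k\leq\Er$ for all $k\geq2$.

\emph{The priors.} Let $\Pi_1$ be a point mass of order one. Given $\Pi_{k-1}$, let $\Pi_{k-1}^+$ be its lift (\ref{lift}) with $(m,\mu,a)=(n-k,\mu_k,a_k)$. With the corresponding constant $\kappa$, define
\[
\Pi_k=(\kappa\Pi_{k-1}+\Pi_{k-1}^+)/(1+\kappa).
\]
This is a prior on $\bigcup_{j\leq k}\Theta_j(\mu_j)$. Write its marginal density as $f_k=\sum_{j\leq k}f_{k,j}$, where $f_{k,j}$ is the contribution of order $j$, and put $M_k=\max_jf_{k,j}$. The Bayes error under $\Pi_k$ is $b_k=1-\int M_k$. Clearly $b_k\leq\Er^*$. Also $b_k\leq1-v_k\leq\Er$, as one sees by using the levels $a_2,\dotsc,a_k,0,\dotsc,0$. It suffices to prove that
\begin{equation}\label{induction}
b_k\geq1-v_k-\eta\qquad\text{for all }k.
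\end{equation}

\emph{The induction.} The claim holds for $k=1$. Assume it for $k-1$. Abbreviate $f=f_{k-1}$ and $M=M_{k-1}$, and let $f^+$ and $\mathcal{A}$ be as in (\ref{sign}). From $(1+\kappa)M_k=\max(\kappa M,f^+)$ we get
\begin{equation}\label{bayes}
(1+\kappa)b_k=\kappa b_{k-1}+\int\min(\kappa M,f^+).
\end{equation}
The functions $f$ and $M$ involve only orders less than $k$. They therefore depend on $\bz_{k:n}$ only through its norm, whereas $\mathcal{A}$ depends only on its direction. On $\mathcal{A}$ we have $f^+\geq\kappa f\geq\kappa M$. Hence
\begin{equation}\label{onA}
\int_{\mathcal{A}}\min(\kappa M,f^+)=\kappa\int_{\mathcal{A}}M=\kappa a_k(1-b_{k-1}).
\end{equation}
Let $U=1-M/f\in[0,1]$, regarded as a function of $(\bz_{1:k-1},\|\bz_{k:n}\|)$. On $\mathcal{A}^c$ we have $f^+\leq\kappa f$, so $\min(\kappa M,f^+)\geq(1-U)f^+$. Hence
\begin{equation}\label{offA}
\int_{\mathcal{A}^c}\min(\kappa M,f^+)\geq1-v_k-\int_{\mathcal{A}^c}Uf^+.
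\end{equation}
By (\ref{liftdata}), in the lifted model $(\sigma,\bz_{1:k-1})$, $T$ and $\bxi$ are independent. Put $h(r)=\Ex\,U(\bz_{1:k-1},\sigma Tr)$. Then
\[
\int_{\mathcal{A}^c}Uf^+=\Ex\left[h(\|\bxi\|)\,1\{\mu_k\rho(\bxi)<\nu\}\right].
\]
By Lemma \ref{lem:mixture}b), for an independent $R_\nu$ the pair $(\bz_{1:k-1},\sigma TR_\nu)$ has the law of $(\bz_{1:k-1},\|\bz_{k:n}\|)$ under $f$. Thus $\Ex h(R_\nu)=\int Uf=b_{k-1}\leq\Er$. Lemma \ref{lem:overlap} with $\epsilon=\Er$ now gives $\int_{\mathcal{A}^c}Uf^+\leq\eta$. Combining (\ref{bayes})--(\ref{offA}),
\[
(1+\kappa)b_k\geq\kappa\,[a_k+(1-a_k)b_{k-1}]+1-v_k-\eta.
\]
By the induction hypothesis, the bracket is at least $1-(1-a_k)v_{k-1}-\eta=1-v_k-\eta$. This proves (\ref{induction}). Taking $k=p$ gives $\Er^*\geq\Er-\eta$.
\end{proof}

\section*{Appendix D: Proof of Theorem \ref{thm:consistency} and Corollary \ref{cor:equal}}
\begin{proof}[Proof of Theorem \ref{thm:consistency}]
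Statements a) and b) are equivalent by Theorem \ref{thm:minimax}.

Assume b), so that $x=Q^{-1}(\Er)\rightarrow\infty$. The levels (\ref{recursion}) satisfy $a_k\leq Q(x)$ and $D_{n-k}(a_k,\mu_k)\geq Q(-x)$. By Lemma \ref{lem:power}a), $x\leq Q^{-1}(a_k)\leq\mu_k-x$. In particular $\mu_k\geq2x$, and for $x\geq1$,
\[
a_k\geq Q(\mu_k-x)\geq\varphi(\mu_k-x+1)\geq(2\pi)^{-1/2}\exp\left\{-\mu_k^2/2+\tfrac34(x-1)\mu_k\right\}.
\]
Since $\sum_{k\geq2}a_k\leq-\log(1-\Er)\rightarrow0$, c) follows.

Assume c). A term of (\ref{kraft}) is at least one if $\mu_k\leq2c$, so $\min_{k\geq2}\mu_k\rightarrow\infty$. Fix $0<\epsilon<1$ and let $C=C(\epsilon,\epsilon)$ be as in Lemma \ref{lem:power}c). Once all these $\mu_k$ exceed $C$, use the levels
\[
a_k=\max\left\{\epsilon/(n-k)^2,\ e^{-(\mu_k-C)^2/2}\right\}.
\]
They give $D_{n-k}(a_k,\mu_k)\geq1-\epsilon$ for all $k\geq2$, and by (\ref{kraft}) their sum is at most $2\epsilon+o(1)$. By (\ref{pcs}) and R1) of Theorem \ref{thm:minimax}, $\limsup\Er\leq3\epsilon$. This proves b).
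\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:equal}]
Put $s=\sqrt{2\log p}$. The sum in (\ref{kraft}) equals $(1-1/p)\exp\{c\mu-(\mu-s)(\mu+s)/2\}$. If $\mu-s\rightarrow\infty$, it tends to zero. If $\mu-s\leq K$ along a subsequence, with $K>0$, then for $c=K$ it is at least $1/2$ along that subsequence. This proves a).

For b), (\ref{count}) with $J=p-1$ gives $\liminf\Er^*\geq Q(t)$. For the upper bound, fix $0<\epsilon<1$ and take $a_k=\max\{1/(p\log p),\ \epsilon/(n-k)^2\}$. These levels sum to at most $2\epsilon+o(1)$. Let $k\geq2$ maximize $1-D_{n-k}(a_k,\mu)$. By passing to subsequences, we may assume that $m=n-k$ is bounded or tends to infinity.

If $m$ is bounded, then $a_k$ is bounded away from zero, and $1-D_m(a_k,\mu)\rightarrow0$ by Lemma \ref{lem:power}b). If $m\rightarrow\infty$, put $L=\log(1/a_k)\leq\log(m^2/\epsilon)$. The event (\ref{miss}) implies
\[
N+\mu<\sqrt{2L}\,e^{L/m}\,\|{\bf W}\|/\sqrt m.
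\]
The right side differs from $\sqrt{2L}$ by a term that tends to zero in probability, because $L^{3/2}/m\rightarrow0$, $L/m\rightarrow0$ and $\|{\bf W}\|-\sqrt m$ is bounded in probability. Moreover, $\sqrt{2L}\leq\sqrt{2\log(p\log p)}=s+o(1)$. Hence $\limsup(1-D_m(a_k,\mu))\leq Q(t)$. It follows that $\limsup\Er\leq Q(t)+2\epsilon$ for every $\epsilon$.
\end{proof}

\section*{Appendix E: Proof of Theorem \ref{thm:oblivious}}
Each value of $j_k$ occurs at most twice, and
\[
\sum_{j\geq1}\frac{1}{j(1+\log j)^2}\leq1+\int_1^\infty\frac{dt}{t(1+\log t)^2}=2.
\]
Thus $\sum_{k\geq2}a_k\leq\alpha$, and $\PO\leq\alpha$ by (\ref{pcs}).

Write $j=j_{k_0}$, $m=n-k_0$ and $L=\log(1/a_{k_0})$. Since $p<n$, we have $j\leq m$. Together with $(1+\log j)^2\leq2j$, this gives $a_{k_0}\geq\alpha/(8m^2)$. The inequality $\log(1+u)\leq\sqrt u$ gives
\[
\sqrt{2L}\leq\sqrt{2\log j+4\sqrt{\log j}}+\sqrt{2\log(4/\alpha)}\leq\sqrt{2\log j}+\sqrt2+\sqrt{2\log(4/\alpha)}.
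\]
Now R1) follows from (\ref{pcs}) and Lemma \ref{lem:power}c), with $C'=C(\alpha/8,\epsilon)+\sqrt2+\sqrt{2\log(4/\alpha)}$.

Under the hypothesis of R2), the same argument gives $D_m(a_{k_0},\sqrt\lambda)\rightarrow1$ for every fixed $\alpha$. By a diagonal argument, this also holds along some sequence $\alpha\rightarrow0$. By monotonicity in the level, it then holds along every larger sequence. This proves R2).

Under the hypotheses of R3), $m\rightarrow\infty$ and $j/\alpha\rightarrow\infty$. Hence $L=(1+o(1))\log(j/\alpha)$, and $L/m\rightarrow0$ because $j\leq m$. Therefore $e^{-L/m}\sqrt\lambda-\sqrt{2L}\rightarrow\infty$, and Lemma \ref{lem:power}b) gives $\PU\rightarrow0$. Since $\PO\leq\alpha\rightarrow0$, R3) follows. \qed

\end{document}
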